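# An Elementary Proof of the Oracle Inequality for Spatially Decomposed SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machines (SVMs) become much cheaper to train when the input space is split into cells and one SVM is fitted per cell. For the hinge loss and Gaussian kernels, Thomann, Blaschzyk, Meister and Steinwart (2017) proved an oracle inequality showing that this method retains the learning rates known for global SVMs. Their proof rests on a general theorem that requires Talagrand's inequality, peeling and chaining. We give a short proof that needs none of these tools. It takes one finite net on each cell, bounds one exponential moment, and applies Markov's inequality once. The full inequality is recovered, with arbitrary cell masses, cell-dependent hyper-parameters, and the same exponents.

## 1 Introduction

Kernel methods are expensive on large data sets, and training independently on the cells of a partition is a natural remedy. Meister and Steinwart (2016) analyzed this strategy for least squares regression. Thomann et al. (2017) treated classification with the hinge loss: their Theorem 3.1 is an oracle inequality, and their Theorem 3.2 deduces learning rates. Later, Blaschzyk and Steinwart (2022) obtained faster rates under further margin conditions, and Hamm and Steinwart (2022) considered data-dependent partitions.

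These analyses work with entropy numbers and variance bounds. In Thomann et al. (2017), the local SVM is viewed as a single SVM over a direct sum of kernel spaces, and an oracle inequality for such sums is invoked. That inequality specializes Steinwart and Christmann (2008, Theorem 7.23), whose proof combines Talagrand's concentration inequality, peeling, symmetrization, contraction and Dudley's chaining.

An older and more elementary method takes a union bound over a net in the supremum norm, see Xiang and Zhou (2009) for classification with Gaussian kernels. Applied directly, it misses the exponent in the inequality of Thomann et al., because it does not exploit that a cell of small mass contributes little variance.

In this work we close this gap by giving *each cell its own weight in the exponential moment*. The weight is the maximum of three explicit numbers, and bounding this maximum from below by a geometric mean yields exactly the required exponent. We also prove the approximation and covering bounds that we use. Apart from the existence of the SVM solution, the only fact about kernels taken from the literature is the description of their Hilbert spaces by feature maps.

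Several ingredients are known. The comparison function of Lemma B.1 is the Gaussian smoothing of Steinwart and Scovel (2007) and Steinwart and Christmann (2008, Theorem 8.18). Lemma B.2 is a version of van der Vaart and van Zanten (2009, Lemma 4.5), proved by their rounding argument together with the kernel expansion of Steinwart, Hush and Scovel (2006), see also Kühn (2011). Exponential moments are a standard route to fast rates (Zhang, 2006; Catoni, 2007), and so is the linearization of the variance bound (van Erven et al., 2015). Grünwald et al. (2023, Proposition 7) add exponential inequalities with different weights for independent or negatively associated variables, and Blaschzyk and Steinwart (2022) use different variance bounds near and far from the decision boundary. Our contribution is the choice of the weights and its combination with the cellwise inequality of Lemma B.3.

Section 2 recalls the learning method and Section 3 states the results. They are proved in Section A from three lemmas, which are proved in Section B.

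## 2 Local SVMs

Let $X\subset[-1,1]^d$ and $Y:=\{-1,1\}$, and let $D=((x_1,y_1),\dots,(x_n,y_n))$ be drawn i.i.d. from a distribution $P$ on $X\times Y$. For $A\subset X$ and $\gamma>0$, we write $H_\gamma(A)$ for the reproducing kernel Hilbert space (RKHS) on $A$ of
$$k_\gamma(x,x'):=\exp(-\gamma^{-2}\|x-x'\|_2^2).$$
Let $L(y,t):=\max\{0,1-yt\}$ be the hinge loss. Given a partition $A_1,\dots,A_m$ of $X$ and parameters $\lambda_j,\gamma_j>0$, the SVM on the $j$-th cell is
$$f_j:=\operatorname*{arg\,min}_{f\in H_{\gamma_j}(A_j)}\ \lambda_j\|f\|_{H_{\gamma_j}(A_j)}^2+\frac1n\sum_{i:\,x_i\in A_j}L(y_i,f(x_i)).\tag{1}$$
The local SVM $f_{D,\boldsymbol\lambda,\boldsymbol\gamma}$ is the function that equals $f_j$ on $A_j$ for every $j$. A hat denotes clipping, that is, $\widehat t:=\max\{-1,\min\{t,1\}\}$. Clipping is 1-Lipschitz and never increases the hinge loss.

## 3 Oracle inequality and learning rates

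Let $\mathcal R_{L,P}(f):=\int L(y,f(x))\,dP(x,y)$, and let $\mathcal R^*_{L,P}$ be its infimum over all measurable $f$. Fix a version $\eta(x)$ of $P(y=1\mid x)$ and put $X_1:=\{\eta>1/2\}$ and $X_{-1}:=\{\eta<1/2\}$. The distance to the decision boundary is $\Delta_\eta(x):=\operatorname{dist}(x,X_{-y})$ for $x\in X_y$, and $\Delta_\eta(x):=0$ if $\eta(x)=1/2$. Here $\operatorname{dist}(x,\emptyset):=\infty$.

The distribution $P$ has *margin-noise exponent* (MNE) $\beta\in(0,\infty)$ if, for some $c_{\rm MNE}\ge1$,
$$\int_{\{\Delta_\eta<t\}}|2\eta-1|\,dP_X\le(c_{\rm MNE}t)^\beta,\qquad t>0.$$
It has *noise exponent* (NE) $q\in[0,\infty]$ if, for some $c_{\rm NE}>0$,
$$P_X(|2\eta-1|<t)\le(c_{\rm NE}t)^q,\qquad t>0.$$
For $q=\infty$, expressions in $q$ are read as limits. In particular, the last probability then vanishes for $t<1/c_{\rm NE}$. Our assumption on the partition is:

**(A)** The sets $A_1,\dots,A_m$ form a measurable partition of $X$, each of them lies in a Euclidean ball of radius $r$, and $r\le16m^{-1/d}$.

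Thomann et al. also require the cells to have interior points, which we do not need. We write $\gamma_{\max}:=\max_j\gamma_j$.

**Theorem 3.1.** *Let $P$ have MNE $\beta\in(0,\infty)$ and NE $q\in[0,\infty]$, and assume (A). Let $p\in(0,1)$, $1\le\tau\le n$, $\boldsymbol\lambda\in(0,\infty)^m$ and $\boldsymbol\gamma\in(0,r]^m$, and put*
$$S:=r^{2p}\Bigg(\sum_{j=1}^m\lambda_j^{-1}\gamma_j^{-\frac{d+2p}{p}}P_X(A_j)\Bigg)^p.$$
*With probability at least $1-e^{-\tau}$,*
$$\mathcal R_{L,P}(\widehat f_{D,\boldsymbol\lambda,\boldsymbol\gamma})-\mathcal R^*_{L,P}\le\frac{C}{p^{d+1}}\Bigg(\sum_{j=1}^m\lambda_j\gamma_j^{-d}+\gamma_{\max}^\beta+\Big(\frac\tau n\Big)^{\frac{q+1}{q+2}}+\Big(\frac Sn\Big)^{\frac{q+1}{q+2-p}}\Bigg),$$
*where $C$ depends only on $d$, $\beta$, $q$, $c_{\rm MNE}$ and $c_{\rm NE}$.*

This is Theorem 3.1 of Thomann et al. (2017), with $e^{-\tau}$ in place of $3e^{-\tau}$ and with the dependence on $p$ made explicit. Their statement suppresses the dependence on the constants in the noise conditions, but it is present in their proof.

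Let us explain the idea. Suppose that the $j$-th cell carries a net $F_j$ and receives the weight $t_j\ge t$. Up to constants, the stochastic error is then at most
$$\sum_j\int_{A_j}\big(t_j-|2\eta-1|\big)_+\,dP_X+\sum_j\frac{\log|F_j|}{nt_j}+\frac{\tau}{nt}.$$
A common weight $t_j=t$ leads to the term $S/(nt)$, and hence only to the exponent $\frac{q+1}{q+2}$. However, raising $t_j$ to $\gamma_j^\beta$ or to $\lambda_j\gamma_j^{-d}/P_X(A_j)$ costs no more than the first two terms of the oracle inequality. Doing so improves $S/(nt)$ to $S/(nt^{1-p})$, which gives the exponent $\frac{q+1}{q+2-p}$.

Learning rates follow by inserting suitable parameters.

**Theorem 3.2.** *Let $\kappa:=\frac{q+1}{\beta(q+2)+d(q+1)}$, $\nu\in(0,\kappa]$ and $c_1,c_2,c_3>0$. Suppose that the assumptions of Theorem 3.1 on $P$, the partition and the widths hold with*
$$r_n=c_1n^{-\nu},\qquad\lambda_{n,j}=c_2r_n^dn^{-(\beta+d)\kappa},\qquad\gamma_{n,j}=c_3n^{-\kappa}.$$
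*There is a constant $C'$ such that, for all $n\ge1$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$,*
$$\mathcal R_{L,P}(\widehat f_{D,\boldsymbol\lambda_n,\boldsymbol\gamma_n})-\mathcal R^*_{L,P}\le C'\tau^{\frac{q+1}{q+2}}\,n^{-\beta\kappa}(2+\log n)^{d+1}.$$

In particular, we obtain the rate $n^{-\beta\kappa+\xi}$ for every $\xi>0$, which is Theorem 3.2 of Thomann et al. (2017). Refinements of $n^\xi$ to $\log^{d+1}n$ are already known from Hamm and Steinwart (2021, 2022).

## 4 Conclusion

The oracle inequality for local SVMs can be proved without empirical process theory. The metric entropy of a Gaussian RKHS grows so slowly with the accuracy that one net per cell suffices, and cell-dependent weights account for cells of unequal mass. Tsybakov's noise condition enters only in the last step, where a single real parameter is chosen.

## References

I. Blaschzyk and I. Steinwart. Improved classification rates for localized SVMs. *J. Mach. Learn. Res.* 23, 2022. arXiv:1905.01502.

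O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson. Fast rates in statistical and online learning. *J. Mach. Learn. Res.* 16, 2015.

P. D. Grünwald, M. F. Pérez-Ortiz and Z. Mhammedi. Exponential stochastic inequality. arXiv:2304.14217, 2023.

T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.* 49, 2021. arXiv:2003.06202.

T. Hamm and I. Steinwart. Intrinsic dimension adaptive partitioning for kernel methods. *SIAM J. Math. Data Sci.* 4, 2022. arXiv:2107.07750.

T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* 27, 2011.

M. Meister and I. Steinwart. Optimal learning rates for localized SVMs. *J. Mach. Learn. Res.* 17, 2016. arXiv:1507.06615.

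I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.

I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.* 35, 575–607, 2007.

P. Thomann, I. Blaschzyk, M. Meister and I. Steinwart. Spatial decompositions for large scale SVMs. *AISTATS*, 2017. arXiv:1612.00374.

A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37, 2655–2675, 2009.

D.-H. Xiang and D.-X. Zhou. Classification with Gaussians and convex loss. *J. Mach. Learn. Res.* 10, 1447–1468, 2009.

T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory* 52, 2006.

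## A Proofs

Put $w:=|2\eta-1|$ and $f^*:=\operatorname{sign}(2\eta-1)$, where $\operatorname{sign}0:=1$. Since $L(y,t)=1-yt$ for $|t|\le1$ and clipping does not increase the loss, $f^*$ minimizes the risk. Hence every measurable $f:X\to[-1,1]$ satisfies
$$\mathcal R_{L,P}(f)-\mathcal R^*_{L,P}=\int e_f\,dP_X,\qquad e_f:=(2\eta-1)(f^*-f)=w\,|f-f^*|\in[0,2].\tag{2}$$
Given a comparison function $g:X\to[-1,1]$ and a weight $t_j\in(0,1]$, we define for $\varphi:A_j\to[-1,1]$
$$Z_j(\varphi):=\int_{A_j}\big(e_\varphi-3e_g-2(t_j-w)_+\big)\,dP_X+\frac2n\sum_{i:\,x_i\in A_j}y_i\big(\varphi(x_i)-g(x_i)\big).\tag{3}$$
The symbol $\lesssim$ hides factors that depend only on $d,\beta,q,c_{\rm MNE},c_{\rm NE}$.

**Proof of Theorem 3.1.** By (2) the excess risk is at most 2, so we may assume $\gamma_{\max}\le1$ and $S\le n$. Write
$$\mu_j:=P_X(A_j),\qquad u_j:=\mu_j/\lambda_j,\qquad a:=\sum_{j=1}^m\lambda_j\gamma_j^{-d}+\gamma_{\max}^\beta.$$
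Let $J$ be the set of indices $j$ with $\mu_j\ge\max\{\lambda_j\gamma_j^{-d},\gamma_j^{\beta+d}\}$. Since $\sum_j\gamma_j^d\le mr^d\le16^d$, the other cells have total mass
$$\sum_{j\notin J}\mu_j\le16^da.\tag{4}$$

*The nets.* Let $j\in J$, so that $u_j\ge\gamma_j^{-d}\ge1$ and $\lambda_j\le1$. The number $\varepsilon_j:=\gamma_j^\beta\lambda_j^{1/2}\le1$ satisfies
$$\varepsilon_j^{-2}=\gamma_j^{-2\beta}u_j/\mu_j\le\gamma_j^{-3\beta-d}u_j\le u_j^{2+3\beta/d}.$$
Take the $\varepsilon_j$-net of the unit ball of $H_{\gamma_j}(A_j)$ from Lemma B.2, multiply its elements by $\lambda_j^{-1/2}$, and clip them. The resulting set $F_j$ does not depend on $D$. Comparing $f_j$ with $0$ in (1) gives $\|f_j\|_{H_{\gamma_j}(A_j)}\le\lambda_j^{-1/2}$. Therefore $\widehat f_j$ is within uniform distance $\gamma_j^\beta\le a$ of an element of $F_j$. With $s:=pd/(\beta+d)$, the inequality $\log z\le z^b/b$ for $b=s/(d+1)$ yields
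$$\log|F_j|\lesssim(r/\gamma_j)^d\log^{d+1}(2u_j)\lesssim p^{-(d+1)}(r/\gamma_j)^du_j^s.\tag{5}$$

*The weights.* Fix $t\in(0,1]$ and define, for $j\in J$,
$$t_j:=\max\{t,\ \gamma_j^\beta,\ \gamma_j^{-d}/u_j\}\in[t,1].$$
Bounding the maximum from above by the sum, we find
$$\sum_{j\in J}\int_{A_j}(t_j-w)_+\,dP_X\le t\,P_X(w<t)+a.\tag{6}$$
Bounding it from below by the geometric mean with exponents $1-p$, $s$ and $p-s$, and using $\beta s=d(p-s)$, we find $t_j\ge t^{1-p}u_j^{s-p}$. Moreover, keeping only the $j$-th summand of $S$ and using $\gamma_j\le r$ shows $\gamma_j^{-d}u_j^p\le S$. Together with (5) and $mr^d\le16^d$, this gives
$$\sum_{j\in J}\frac{\log|F_j|}{t_j}\lesssim\frac{r^d}{p^{d+1}t^{1-p}}\sum_{j\in J}\gamma_j^{-d}u_j^p\le\frac{16^dS}{p^{d+1}t^{1-p}}.\tag{7}$$

*The excess risk.* Let $g$ be the function from Lemma B.1, for which $\int e_g\,dP_X\lesssim a$. Comparing $f_j$ with $g|_{A_j}$ in (1) and then clipping, we obtain
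$$\frac1n\sum_{i:\,x_i\in A_j}y_i\big(g(x_i)-\widehat f_j(x_i)\big)\le\lambda_j\|g|_{A_j}\|^2_{H_{\gamma_j}(A_j)}\le3^d\lambda_j\gamma_j^{-d}.$$
By (3), it follows for $j\in J$ that
$$\int_{A_j}e_{\widehat f_j}\,dP_X\le Z_j(\widehat f_j)+\int_{A_j}\big(3e_g+2(t_j-w)_+\big)\,dP_X+2\cdot3^d\lambda_j\gamma_j^{-d}.\tag{8}$$
Replacing $\widehat f_j$ by a nearest element of $F_j$ changes $Z_j$ by at most $a(\mu_j+2n_j/n)$, where $n_j$ is the number of samples in $A_j$. These changes sum to at most $3a$. By Lemma B.3 we thus have, with probability at least $1-e^{-\tau}$,
$$\sum_{j\in J}Z_j(\widehat f_j)\le3a+\frac{8\tau}{nt}+\frac8n\sum_{j\in J}\frac{\log|F_j|}{t_j}.$$
Now sum (8) over $J$, insert (6) and (7), and use (2) and (4) for the remaining cells. On the same event, we get
$$\mathcal R_{L,P}(\widehat f_{D,\boldsymbol\lambda,\boldsymbol\gamma})-\mathcal R^*_{L,P}\lesssim a+t\,P_X(w<t)+\frac\tau{nt}+\frac{S}{p^{d+1}nt^{1-p}}.\tag{9}$$

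*The choice of $t$.* If $q<\infty$, take
$$t:=\max\Big\{(\tau/n)^{\frac1{q+2}},\ (S/n)^{\frac1{q+2-p}}\Big\}\le1.$$
Then $tP_X(w<t)\le c_{\rm NE}^qt^{q+1}$, and both $\tau/(nt)$ and $S/(nt^{1-p})$ are at most $t^{q+1}$. If $q=\infty$, take $t:=1/(1+c_{\rm NE})$, so that $P_X(w<t)=0$. In both cases (9) gives the assertion. ∎

**Proof of Theorem 3.2.** We have $\beta\kappa=(1-d\kappa)\frac{q+1}{q+2}\le\frac{q+1}{q+2}$, and hence $(\tau/n)^{\frac{q+1}{q+2}}\le\tau^{\frac{q+1}{q+2}}n^{-\beta\kappa}$. In particular, the claim is trivial for $\tau>n$. For $\tau\le n$, apply Theorem 3.1 with $p:=1/(2+\log n)$. Since $m_nr_n^d\le16^d$, its first two terms are $O(n^{-\beta\kappa})$. Furthermore,
$$S=\gamma_{n,1}^{-d}\big(r_n^2\gamma_{n,1}^{-2}\lambda_{n,1}^{-1}\big)^p.$$
The bracket is a constant times a fixed power of $n$, and $1\le n^p\le e$. Thus $S\le cn^{d\kappa}$ for some $c\ge1$ independent of $n$. As $d\kappa<1$ and $\frac{q+1}{q+2}\le\frac{q+1}{q+2-p}\le1$, the last term is at most $cn^{(d\kappa-1)\frac{q+1}{q+2}}=cn^{-\beta\kappa}$. ∎

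## B Auxiliary results

The first two lemmas use the standard description of an RKHS (Steinwart and Christmann, 2008, Theorem 4.21). If $\Phi$ maps $A$ into a Hilbert space and $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, then the RKHS of $k$ consists of the functions $f=\langle v,\Phi(\cdot)\rangle$, and $\|f\|$ is the smallest norm of such a $v$. We call $\Phi$ a feature map.

**Lemma B.1.** *If $P$ has MNE $\beta$, there is a measurable $g:X\to[-1,1]$ such that*
$$\|g|_{A_j}\|_{H_{\gamma_j}(A_j)}^2\le3^d\gamma_j^{-d}\quad\text{for all }j,\qquad\text{and}\qquad\int e_g\,dP_X\lesssim\gamma_{\max}^\beta.$$

**Proof.** Put $\delta:=\min\{\Delta_\eta,1\}$. For $y=\pm1$, let $U_y\subset\mathbb R^d$ be the union of the open balls with center $x\in X_y$ and radius $\delta(x)/2$. These two sets are disjoint, because $\|x-x'\|_2\ge\max\{\delta(x),\delta(x')\}$ for $x\in X_1$ and $x'\in X_{-1}$. The function $h:=\mathbf 1_{U_1}-\mathbf 1_{U_{-1}}$ vanishes outside $[-3/2,3/2]^d$, so $\|h\|_{L_2}^2\le3^d$. With a standard Gaussian vector $G$ in $\mathbb R^d$, define
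$$g(x):=\mathbb E\,h(x+\gamma_jG/2),\qquad x\in A_j.$$

Let $\rho$ be the density of $\gamma_jG/2$. The convolution formula for Gaussian densities gives
$$\int\rho(z-x)\rho(z-x')\,dz=(\pi\gamma_j^2)^{-d/2}k_{\gamma_j}(x,x').$$
Hence $\Phi(x):=(\pi\gamma_j^2)^{d/4}\rho(\cdot-x)$ is a feature map into $L_2(\mathbb R^d)$. On $A_j$ we have $g=\langle(\pi\gamma_j^2)^{-d/4}h,\Phi(\cdot)\rangle$, which proves the norm bound.

If $x\in A_j$ and $w(x)>0$, then $h(x+\gamma_jG/2)=f^*(x)$ unless $\delta(x)\le\gamma_{\max}\|G\|_2$. Also, $\int_{\{\delta\le t\}}w\,dP_X\le(c_{\rm MNE}t)^\beta$ for all $t>0$. Indeed, for $t<1$ this follows from the MNE condition by a limit from the right, and for $t\ge1$ from $c_{\rm MNE}\ge1$. By Fubini's theorem,
$$\int e_g\,dP_X\le2\,\mathbb E\int_{\{\delta\le\gamma_{\max}\|G\|_2\}}w\,dP_X\le2(c_{\rm MNE}\gamma_{\max})^\beta\,\mathbb E\|G\|_2^\beta.\qquad∎$$

**Lemma B.2.** *Let $A$ lie in a ball of radius $r$, and let $\gamma\in(0,r]$ and $\varepsilon\in(0,1]$. There is a finite set $F$ of measurable functions on $A$ with*
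$$\log|F|\lesssim(r/\gamma)^d\log^{d+1}(2/\varepsilon)$$
*such that every $f$ in the unit ball of $H_\gamma(A)$ is within uniform distance $\varepsilon$ of an element of $F$.*

**Proof.** Cover $A$ by $\lceil4r/\gamma\rceil^d\le(5r/\gamma)^d$ disjoint cubes of side length at most $\gamma/2$. Let $z$ be the center of one of them and write $x=z+\gamma v$. Expanding $e^{2\langle v,v'\rangle}$ shows that
$$x\mapsto\Big(e^{-\|v\|_2^2}(\sqrt2v)^\alpha/\sqrt{\alpha!}\Big)_{\alpha\in\mathbb N_0^d}$$
is a feature map of $k_\gamma$ into $\ell_2$. Every $f$ in the unit ball therefore has the form
$$f(x)=e^{-\|v\|_2^2}\sum_\alpha b_\alpha(\sqrt2v)^\alpha,\qquad|b_\alpha|\le1.$$
On the cube we have $\|v\|_\infty\le1/4$, and thus $|(\sqrt2v)^\alpha|\le2^{-|\alpha|}$.

For an integer $k\ge1$, round the $k^d$ coefficients with $\max_i\alpha_i<k$ to $2^{-k}\mathbb Z\cap[-1,1]$ and drop the others. Since $\sum_\alpha2^{-|\alpha|}=2^d$, rounding changes $f$ on the cube by at most $2^{d-k}$. Dropping changes it by at most $d\,2^{d-k}$. There are at most $(2^{k+1}+1)^{k^d}\le\exp(2k^{d+1})$ outcomes per cube. Doing this on every cube with $k:=\lceil\log_2((d+1)2^d/\varepsilon)\rceil$ proves the lemma. ∎

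**Lemma B.3.** *Fix a measurable $g:X\to[-1,1]$, a set $J\subset\{1,\dots,m\}$ and $t\in(0,1]$. For $j\in J$, fix $t_j\in[t,1]$ and a finite non-empty set $F_j$ of measurable functions $A_j\to[-1,1]$. Then, for every $\tau>0$, the variables (3) satisfy with probability at least $1-e^{-\tau}$*
$$\sum_{j\in J}\max_{\varphi\in F_j}Z_j(\varphi)\le\frac{8\tau}{nt}+\frac8n\sum_{j\in J}\frac{\log|F_j|}{t_j}.$$

**Proof.** Fix $I\subset J$ and $\varphi_j\in F_j$ for $j\in I$. Let $V(x,y):=\frac{t_j}4\,y\,(\varphi_j(x)-g(x))$ if $x\in A_j$ with $j\in I$, and $V(x,y):=0$ otherwise. On such a cell, (2) and $|\varphi_j-g|\le2$ give $\mathbb E[V\mid x]=\frac{t_j}4(e_g-e_{\varphi_j})$ and
$$V^2\le\frac{t_j^2}8|\varphi_j-g|\le\frac{t_j}8\big(w|\varphi_j-g|+2(t_j-w)_+\big)\le\frac{t_j}8\big(e_{\varphi_j}+e_g+2(t_j-w)_+\big).$$
Since $|V|\le1/2$, we have $e^V\le1+V+V^2$. Hence $\mathbb Ee^V\le1-b\le e^{-b}$, where
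$$b:=\sum_{j\in I}\frac{t_j}8\int_{A_j}\big(e_{\varphi_j}-3e_g-2(t_j-w)_+\big)\,dP_X.$$
By the independence of the samples,
$$\mathbb E\prod_{j\in I}e^{nt_jZ_j(\varphi_j)/8}=\mathbb E\exp\Big(nb+\sum_{i=1}^nV(x_i,y_i)\Big)\le1.$$
Put $W_j:=|F_j|^{-1}\sum_{\varphi\in F_j}e^{nt_jZ_j(\varphi)/8}$. Averaging over all choices of the $\varphi_j$ shows that $\mathbb E\prod_{j\in I}W_j\le1$ for every $I\subset J$.

Now let $\theta_j:=t/t_j\in(0,1]$. By concavity, $W_j^{\theta_j}\le1-\theta_j+\theta_jW_j$, and therefore
$$\mathbb E\prod_{j\in J}W_j^{\theta_j}\le\mathbb E\prod_{j\in J}(1-\theta_j+\theta_jW_j)\le1.$$
The last step holds because the second product expands into a convex combination of the products $\prod_{j\in I}W_j$. By Markov's inequality, $\sum_{j\in J}\theta_j\log W_j\le\tau$ with probability at least $1-e^{-\tau}$. It remains to insert
$$\log W_j\ge\frac{nt_j}8\max_{\varphi\in F_j}Z_j(\varphi)-\log|F_j|$$
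and to divide by $nt/8$. ∎
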